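# How Many Re-randomizations Does Design-based Estimation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies design-based estimation when assignment probabilities are unavailable and the researcher can only re-run the randomization $B$ times. Consider designs on $n$ units whose assignment probabilities are at least $\eta$ and whose first-order design matrix has largest eigenvalue at most $\lambda$. As $\eta$ becomes small, estimators with bounded influence have a sharp threshold at $B=\log(n/\lambda)/(\pi^2\eta)$, where $\pi=3.14\ldots$. Above it, explicit weights reproduce the inverse-probability weighted estimator. Below it, no such estimator attains the same rate. Unrestricted estimators have a sharp threshold that is at most 11% lower. Variance bounds and optimal regression coefficients involve order $n^2$ joint probabilities, yet under a fourth-moment condition any $B\to\infty$ reproduces them. Estimating the largest eigenvalue itself takes at least order $n$ draws.

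**Keywords:** Design-based Inference, Simulated Assignment Probabilities, Variance Bounds.

## 1. Introduction

Many experiments in economics assign treatment by a computer program and study exposures that depend on the assignments of several units. Design-based methods suit such experiments because they use only the law of the assignment. That law enters through the probability of each exposure, the joint probability of each pair of exposures, and the list of pairs that never occur together.

These inputs rarely have closed forms, so researchers simulate them. Chang (2023) develops an estimation theory for general designs around the first-order design matrix $\Omega$. To apply it to about 4,500 households, that paper uses $10^8$ simulated assignments, a number chosen to recover a covariance matrix in operator norm. The theory then treats the simulated quantities as exact.

We ask how many draws estimation and inference require. The question matters when draws are expensive or the experiment is large. It also arises when the assignment mechanism is known only through independent past runs. The paper makes three contributions.

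First, we find the number of draws needed for point estimation. For estimators with bounded influence and a small minimum assignment probability $\eta$, it is

$$B^*=\frac{\log\{n/\sigma_{\max}(\Omega)\}}{\pi^2\eta}.$$

The standard simulated weights need $\pi^2/2\approx4.93$ times as many draws. Unrestricted estimators have a threshold of the same form. We characterize its constant and confine it to $[0.0902,\,1/\pi^2]$, but we do not have a closed form for it.

Second, we show that second-order quantities are cheaper than first-order ones. Any diverging number of draws reproduces the Aronow–Samii variance bound estimator and the optimal linear adjustment coefficient. The researcher does not need to know which joint probabilities are zero.

Third, we show that $o(n)$ draws cannot estimate the complexity measure $\sigma_{\max}(\Omega)$ within any constant factor. A large simulation is therefore needed to evaluate a design by this measure, but not to analyze the experiment.

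### 1.1. Literature Review

We use the framework of Middleton (2021) and Chang (2023) and the variance bound of Aronow and Samii (2017). Recent work on variance estimation, including Harshaw, Middleton and Sävje (2021) and Klosin and Roth (2026), assumes that design probabilities are known or simulated to arbitrary accuracy. The lower bounds of Kandiros, Harshaw and Sävje (2026) also concern known designs.

The closest work is Fattorini (2006), who proposed the weight $(B+1)/(K+1)$ for a unit sampled in $K$ of $B$ draws and computed its exponentially small bias. See also Thompson and Wu (2008) and Fattorini (2009). We know of no earlier lower bound on $B$, and of no guarantee for general dependent designs when $B$ grows only logarithmically with $n$. Using independent draws for different factors of a product is familiar from McFadden (1989).

Our techniques draw on the literature on functional estimation. Wu and Yang (2019) use polynomial approximation and Poisson sampling to estimate the number of unseen categories. Lee and Weidner (2021) use polynomials in the propensity score to bound treatment effects. Duality combined with the three-lines or three-circles theorem appears in Moitra and Saks (2013) and Polyanskiy and Wu (2019). To our knowledge, the matching constructions in Lemmas 2 and 3, which produce the constant $\pi^2$, are new. Theorem 4 uses the standard second-moment calculation for spiked models, as in Perry et al. (2018).

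Section 2 gives the setup and Section 3 an example. Section 4 treats point estimation, variance bounds and the complexity measure. Section 5 treats regression adjustment and inference. Proofs are in the appendices.

## 2. Setup and Notations

There are $n$ units and a fixed number $k\ge2$ of arms. Unit $i$ has nonrandom potential outcomes $y_{1i},\dots,y_{ki}$ and is assigned to exactly one arm. For a fixed contrast $c\neq0$, the parameter is $\mu=n^{-1}\sum_{a,i}c_ay_{ai}$.

### 2.1. Notation

We call a pair $u=(a,i)$ a *slot* and put $z_u=c_ay_{ai}$. The vector $D\in\{0,1\}^{kn}$ indicates the observed slots. Let

$$p_u=\mathrm E D_u,\qquad p_{uv}=\mathrm ED_uD_v,\qquad \Omega_{uv}=\frac{p_{uv}}{p_up_v}-1 .$$

The letter $\pi$ always denotes $3.14\ldots$, and $\circ$ denotes the entrywise product. The inverse-probability weighted estimator is

$$\hat\mu^{\rm IPW}=\frac1n\sum_u\frac{D_uz_u}{p_u}.$$

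Its variance is $z'\Omega z/n^2\le\sigma_{\max}(\Omega)\|z\|_2^2/n^2$.

The researcher observes $D$, the outcomes in the observed slots, and independent copies $D^{(1)},\dots,D^{(B)}$ of $D$. An *estimator* is any function of these data. It may use $\eta$ and $\lambda$ below, but no other knowledge of the design. Probabilities refer to both the experiment and the draws. We write $K_u=\sum_bD_u^{(b)}$.

### 2.2. Asymptotic Schemes

Let $\mathcal P_n(\eta,\lambda)$ be the set of designs with $\min_up_u\ge\eta$ and $\sigma_{\max}(\Omega)\le\lambda$. Both parameters may vary with $n$. We take

$$\lambda\ge1/\eta,\qquad M:=n/\lambda\to\infty. \tag{1}$$

The first condition is mild, because $\Omega_{uu}=1/p_u-1$. The second is the consistency condition of Chang (2023). With known probabilities, the rate of estimation is $M^{-1/2}$.

## 3. An example: network experiments

Households are randomized to information sessions. The arm of a household records its own session and the sessions of its friends. One draw consists of re-running the randomization and recomputing every household's arm.

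Some slots conflict. For example, a household cannot have no friend in the first session while one of its friends attends that session. Such pairs have $p_{uv}=0$, and the variance bound must correct for them. A few draws do not reveal these pairs, because a large number of compatible pairs also fail to appear together. Section 4.3 estimates the correction without identifying the pairs.

## 4. Estimation and Variance Estimation

### 4.1. Simulated weights

For a table of weights $W:\{0,\dots,B\}\to\mathbb R$, define

$$\hat\mu^W=\frac1n\sum_uD_uz_uW(K_u).$$

Let $K\sim\mathrm{Bin}(B,p)$ and $K'\sim\mathrm{Bin}(B-1,p)$. With suprema over $p\in[\eta,1]$, put

$$b_W=\sup_p|p\,\mathrm EW(K)-1|,\qquad v_1=\sup_p\mathrm E\{pW(K)-1\}^2,$$

$$v_2=\sup_pBp^4\,\mathrm E\{W(K'+1)-W(K')\}^2 .$$

**Theorem 1.** *For every design in $\mathcal P_n(\eta,\lambda)$ and every $z$,*

$$\mathrm E(\hat\mu^W-\hat\mu^{\rm IPW})^2\le\frac{\|z\|_2^2}{n}\Big\{k\,b_W^2+\frac\lambda n(v_1+v_2)\Big\}.$$

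All units share the same draws, but their simulation errors average out at the rate set by $\sigma_{\max}(\Omega)$. Only the bias fails to average out.

**Corollary 1.** *For $B\ge1$, Fattorini's table $W(K)=(B+1)/(K+1)$ has $b_W=(1-\eta)^{B+1}$ and $v_1+v_2\le7/(B\eta)$.*

**Remark 1.** At the benchmark $\eta=0.03$ used by Chang (2023), $B=25{,}000$ makes the variance term less than 1% of the worst-case variance of $\hat\mu^{\rm IPW}$. The squared bias $b_W^2$ is then below $e^{-1500}$.

### 4.2. The number of draws: a sharp threshold

**Definition 1.** An estimator has *bounded influence* if changing one observed outcome within $[-1,1]$ changes it by at most $\Gamma_n/(n\eta)$, for some sequence $\Gamma_n=M^{o(1)}$.

The estimator $\hat\mu^{\rm IPW}$ satisfies this inequality with $\Gamma_n=2\|c\|_\infty$.

The threshold for unrestricted estimators involves a universal constant. Let $N_s$ be Poisson with mean $s$, and let $\varphi_j(s)=e^{-s}s^j/j!$. For a real sequence $g=(g_j)_{j\ge0}$, write

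$$F_g(s)=\sum_jg_j\varphi_j(s),\qquad S_g(s)=\sum_jg_j^2\varphi_j(s).$$

Define

$$\mathcal E(L)=\inf\Big\{\sup_{s\ge L}|F_g(s)|:\ g_0=1,\ \sup_{s\ge L}S_g(s)\le1\Big\},\qquad\gamma_*=\sup_{L>0}\frac{-\log\mathcal E(L)}L .$$

**Proposition 1.** $\ \pi^2/2\le\gamma_*\le\pi/\arctan(2/\pi)=5.541\ldots$

The next theorem is the main result of the paper.

**Theorem 2.** *Consider either (a) estimators with bounded influence and $\gamma=\pi^2/2$, or (b) all estimators and $\gamma=\gamma_*$. For each $\epsilon\in(0,1)$ there are $\eta_0,\kappa>0$ such that the following holds under (1) whenever $\eta\le\eta_0$.*

*(i) With $B=\lceil(1+\epsilon)\log M/(2\gamma\eta)\rceil$ draws, some $\hat\mu^W$ in the class satisfies*

$$\mathrm E(\hat\mu^W-\hat\mu^{\rm IPW})^2=o(M^{-1})\,\|z\|_2^2/n,$$

*uniformly over $\mathcal P_n(\eta,\lambda)$ and over $z$.*

*(ii) With $B\le(1-\epsilon)\log M/(2\gamma\eta)$ draws, every estimator $T$ in the class satisfies*

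$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n(\eta,\lambda)}\ \sup_{\|y\|_\infty\le1}\mathrm P\big(|T-\mu|\ge M^{-1/2+\kappa}\big)\ge\tfrac12 .$$

Thus a fixed percentage change in $B$ separates first-order equivalence from a polynomial loss in rate. In case (a) the weights are explicit.

**Algorithm 1** (inputs: $B$, $\eta$ and a small $\delta>0$).

1. Set $B'=(1-\delta)B$ and $L=(1-\delta)B'\eta$.
2. Set $g_j=(1-\delta)^jJ_j/J_0$, where
$$J_j=(-1)^j\int_{\mathbb R}\cos\{\pi L(\pi t-\tanh\pi t)-2j\arctan2t\}\,e^{-t^2}dt. \tag{2}$$
3. Set $w(j)=B'(1-g_{j+1})/(j+1)$.
4. Output
$$W(K)=\sum_{N=0}^B\varphi_N(B')\sum_j\frac{\binom Kj\binom{B-K}{N-j}}{\binom BN}\,w(j).$$

**Remark 2.** By Corollary 1, Fattorini's table has threshold $\log M/(2\eta)$ as $\eta\to0$. The gain of a factor $\pi^2/2$ is asymptotic. At ordinary sample sizes, the binding requirement is that $B\eta$ be large enough to make $v_1$ small, and Corollary 1 is the more useful guide.

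### 4.3. Variance bounds

We now work in the root-$n$ setting.

**Assumption 1.** There are positive constants $\lambda,\eta_2,\Lambda$ such that, for all $n$:

- (i) $\sigma_{\max}(\Omega)\le\lambda$;
- (ii) every $p_u$ and every nonzero $p_{uv}$ is at least $\eta_2$;
- (iii) $\mathrm E\{a'(D-p)\}^4\le\Lambda n\|a\|_4^4$ for all $a\in\mathbb R^{kn}$.

Parts (i) and (ii) follow from the conditions under which Chang (2023) estimates the Aronow–Samii bound. Part (iii) holds when $D$ has a dependency graph of bounded degree. It also holds when $D-p$ is sub-Gaussian with a bounded constant, as under complete randomization.

Let $d_u=\#\{v:p_{uv}=0\}$ and $x=D\circ z$. With known probabilities, the normalized Aronow–Samii estimator is

$$\hat V(x)=\frac1n\sum_{p_{uv}>0}\frac{\Omega_{uv}}{p_{uv}}x_ux_v+\frac1n\sum_u\frac{d_u}{p_u}x_u^2. \tag{3}$$

To simulate it, let $r=\lfloor B/3\rfloor$. From the first $r$ draws, compute the frequencies $\hat p_u$ and $\hat p_{uv}$. From the next $2r$, compute

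$$U^{(b)}=\frac{D^{(r+2b-1)}-D^{(r+2b)}}{\sqrt2},\qquad\hat C=\frac1r\sum_{b=1}^rU^{(b)}U^{(b)\prime}.$$

For an integer $m\ge1$, let $e_m(t)=(1-t)^m$ and $f_m(t)=\sum_{j=0}^{m-1}(1-t)^j$, so that $tf_m(t)=1-e_m(t)$. Put $\hat w_u=f_m(\hat p_u)$ and $\hat\Omega_{uv}=\hat w_u\hat w_v\hat C_{uv}$. Our estimator is

$$\hat V^{\rm sim}(x)=\frac1n\sum_{u,v}\hat\Omega_{uv}\big\{f_m(\hat p_{uv})x_ux_v-e_m(\hat p_{uv})\hat w_ux_u^2\big\}. \tag{4}$$

The factor $e_m(\hat p_{uv})$ flags pairs that appear to conflict, and many of the flags are false. Each flag is multiplied by an independent estimate of the covariance of the pair, which makes the false flags cancel in the sum.

**Theorem 3.** *Let Assumption 1 hold, let $\|z\|_4^4=O(n)$, and let $B\to\infty$ at any rate.*

*(i) If $m=\lceil(\log r)/20\rceil$, then $\hat V^{\rm sim}(x)-\hat V(x)=o_p(1)$.*

*(ii) If $D$ has a dependency graph of bounded degree and $m=r$, then $\hat V^{\rm sim}(x)-\hat V(x)=O_p(B^{-1/2})$. The graph need not be known.*

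*In each case the same bound holds for*

$$n^{-1}a'(\hat\Omega-\Omega)b\quad\text{and}\quad n^{-1}a'\{\hat\Omega\operatorname{diag}(\hat w)-\Omega\operatorname{diag}(p)^{-1}\}b, \tag{5}$$

*whenever $a,b$ are independent of the draws and $\|a\|_4^4+\|b\|_4^4=O(n)$.*

### 4.4. $\sigma_{\max}(\Omega)$ as a target of simulation

**Theorem 4.** *Consider sequences of two-arm designs that have all $p_u=1/2$ and satisfy Assumption 1.*

*(i) If $B$ is bounded, no estimator equals $\hat V(x)+o_p(1)$ for all such sequences and all bounded $z$.*

*(ii) If $B=o(n)$, then for every $R>1$ and every estimator $\hat\lambda$, some such sequence has*

$$\limsup_n\mathrm P\{R^{-1}\le\hat\lambda/\sigma_{\max}(\Omega)\le R\}\le1/2 .$$

**Remark 3.** Assumption 1(iii) cannot be dropped from Theorem 3. Without it, even $B=o(n)$ draws can be insufficient. Appendix B.6 gives an example.

## 5. Model-Assisted Estimators and Inference

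Let $X$ be a $kn\times q$ matrix of regressors, with $q$ fixed and with row $X_u$ already multiplied by the contrast weight of slot $u$. The linear Opt-GR estimator of Chang (2023) is

$$\hat\mu^{\rm Opt}=\frac1n\sum_u\Big\{X_u\hat\beta+\frac{D_u}{p_u}(z_u-X_u\hat\beta)\Big\},\qquad\hat\beta=(X'\Omega X)^{-1}X'\Omega\operatorname{diag}(p)^{-1}(D\circ z).$$

Its standard error is $(\hat V_+/n)^{1/2}$, where $\hat V$ is evaluated at $D\circ(z-X\hat\beta)$ and $\hat V_+$ is its positive part.

The simulated version makes three substitutions. In $\hat\beta$ it uses $\hat\Omega$ and $\hat w_u$ for $\Omega$ and $1/p_u$. In $\hat\mu^{\rm Opt}$ it uses $W(K_u)$ for $1/p_u$. In the standard error it uses (4) for (3).

**Corollary 2.** *Let the conditions of either part of Theorem 3 hold. Suppose that each column of $X$ has $\|\cdot\|_4^4=O(n)$ and that the eigenvalues of $n^{-1}X'\Omega X$ are bounded away from zero. Take $B$ and $W$ from Theorem 2(i), or use Fattorini's table with $B\ge(1+\epsilon)\log n/(2\eta)$. Then the simulated estimator and its standard error differ from their exact counterparts by $o_p(n^{-1/2})$.*

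The two Wald intervals therefore have the same endpoints to first order. The bound $\eta_2$ on the joint probabilities does not enter the required number of draws.

## Appendix A: Auxiliary Lemmas

We use two standard inequalities. The Efron–Stein inequality bounds the variance of a function of independent inputs by the sum of its expected conditional variances, each taken given all inputs but one. The von Bahr–Esseen inequality states that $\mathrm E|\sum Y_b|^{q}\le2\sum\mathrm E|Y_b|^{q}$ for independent centered $Y_b$ and $1\le q\le2$.

For $\delta\in(0,1)$, the *damped* version of a sequence $g$ is $g^\delta_j=(1-\delta)^jg_j$. Since $(1-\delta)^j\varphi_j(s)=e^{-\delta s}\varphi_j((1-\delta)s)$,

$$F_{g^\delta}(s)=e^{-\delta s}F_g((1-\delta)s),\qquad S_{g^\delta}(s)\le e^{-\delta s}S_g((1-\delta)s). \tag{6}$$

**Lemma 1.** *$-L^{-1}\log\mathcal E(L)\to\gamma_*$ as $L\to\infty$.*

*Proof.* Let $g^1,g^2$ be feasible at levels $L_1,L_2$, and put $\theta=L_1/(L_1+L_2)$. Define $g_j=\mathrm E[g^1_Ig^2_{j-I}]$ with $I\sim\mathrm{Bin}(j,\theta)$. Then $g_0=1$. Poisson splitting and Jensen's inequality give

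$$F_g(s)=F_{g^1}(\theta s)F_{g^2}((1-\theta)s),\qquad S_g(s)\le S_{g^1}(\theta s)S_{g^2}((1-\theta)s).$$

Hence $\mathcal E(L_1+L_2)\le\mathcal E(L_1)\mathcal E(L_2)$. The function $\mathcal E$ is nonincreasing and at most one, so Fekete's lemma applies. ∎

**Lemma 2.** *There is a constant $C$ such that, for all large $L$, the sequence $g_j=J_j/J_0$ given by (2) satisfies*

$$\sup_j|g_j|\le CL^{1/3},\qquad\sup_{s\ge L}|F_g(s)|\le CL^{1/3}e^{-\pi^2L/2}.$$

*Proof.* Let

$$\Psi(\omega)=\exp\{\pi L\cot\pi\omega+\pi^2L(\omega-\tfrac12)+(\omega-\tfrac12)^2\}.$$

On the line $\omega=\frac12+it$ we have $\cot\pi\omega=-i\tanh\pi t$ and $1-1/\omega=-e^{-2i\arctan2t}$. By symmetry in $t$,

$$J_j=\int(1-1/\omega)^j\,\Psi(\omega)\,dt .$$

Therefore $|J_j|\le\sqrt\pi$, and

$$\sum_jJ_j\varphi_j(s)=\int e^{-s/\omega}\Psi(\omega)\,dt. \tag{7}$$

Let $s\ge L$ and write

$$-s/\omega+\pi L\cot\pi\omega=-(s-L)/\omega+L(\pi\cot\pi\omega-1/\omega).$$

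On the strip $0<\operatorname{Re}\omega\le\frac12$, the first term on the right has nonpositive real part and the second is bounded. The integrand in (7) is thus analytic there and bounded by a multiple of $e^{-t^2}$, where $t=\operatorname{Im}\omega$.

Cauchy's theorem and dominated convergence move the integral to $\operatorname{Re}\omega=0$. On that line $1/\omega$ and $\cot\pi\omega$ are imaginary, so the integrand has modulus $e^{-\pi^2L/2}e^{1/4-t^2}$. Hence (7) is at most $e^{1/4}\sqrt\pi\,e^{-\pi^2L/2}$ in absolute value.

It remains to bound $J_0$ from below. The function $\pi t-\tanh\pi t$ has derivative $\pi\tanh^2\pi t$ and equals $(\pi t)^3/3+O(t^5)$ near zero. So $v^3/3=\pi t-\tanh\pi t$ defines a smooth change of variables on $\mathbb R$. It gives $J_0=\int e^{i\pi Lv^3/3}\chi(v)\,dv$ for a Schwartz function $\chi$ with $\chi(0)=1/\pi$. Fourier inversion and the boundedness of the Airy function yield

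$$(\pi L)^{1/3}J_0\to2\pi\operatorname{Ai}(0)\chi(0)>0.\qquad∎$$

**Lemma 3.** *Let $\theta\in(0,1)$ and $\tau=\tan(\pi\theta/2)$. Suppose that $F$ is entire and that $|F(w)|\le Ae^{|w|-\operatorname{Re}w}$ whenever $|w|\ge L\pi^2\tau^2/4$. Then*

$$|F(0)|\le e^{\pi\tau L}A^{1-\theta}\Big(\sup_{s\ge L}|F(s)|\Big)^\theta .$$

*Proof.* On the strip $0\le\operatorname{Re}\omega\le\frac12$, define

$$Z(\omega)=\pi^2\omega^2(\cot^2\pi\omega-\tau^2),\qquad\psi(\omega)=\frac{Z(\omega)}\omega-\pi\cot\pi\omega,\qquad f=F(LZ)\,e^{L\psi}.$$

Since $Z(\omega)=1+O(\omega^2)$, the singularities at zero are removable. Also $\log|f|\le C(1+|\operatorname{Im}\omega|^2)$, so the three-lines theorem applies in its Phragmén–Lindelöf form.

On the line $\omega=it$, we have $Z=\pi^2t^2(\coth^2\pi t+\tau^2)\ge1$ and $\operatorname{Re}\psi=0$. Thus $|f|\le\sup_{s\ge L}|F(s)|$ there.

On the line $\omega=\frac12+it$, we have $Z=-Q\omega^2$ with $Q=\pi^2(\tanh^2\pi t+\tau^2)$. Hence $|Z|\ge\pi^2\tau^2/4$, and

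$$|Z|-\operatorname{Re}Z=Q(|\omega|^2+\operatorname{Re}\omega^2)=Q/2=-\operatorname{Re}\psi .$$

Thus $|f|\le A$ there.

At $\omega_0=(1-\theta)/2$ we have $\cot\pi\omega_0=\tau$, so $f(\omega_0)=F(0)e^{-\pi\tau L}$. The three-lines theorem at $\omega_0$ gives weight $\theta$ to the first line and $1-\theta$ to the second. ∎

To verify the hypothesis of Lemma 3 we use the bound

$$|F_g(w)|\le e^{|w|-\operatorname{Re}w}\sum_j|g_j|\varphi_j(|w|). \tag{8}$$

For a signed measure $\nu$ on $[L,\infty)$, write $\bar\nu=\nu([L,\infty))$ and $\nu_j=\int\varphi_j\,d\nu$. Let $\rho^0$ be the probability measure that puts mass $1/\{(j+1)(j+2)\}$ at $\max(j,L)$ for each $j\ge0$. On $[L,\infty)$ the function $\varphi_j$ is largest at $\max(j,L)$, so

$$\varphi_j(s)\le(j+1)(j+2)\rho^0_j\qquad(s\ge L). \tag{9}$$

Corresponding to the two cases of Theorem 2, define

$$\|\nu\|_{(a)}=\sum_jj|\nu_j|,\qquad\|\nu\|_{(b)}=\Big(\sum_jj\nu_j^2/\rho_j^0\Big)^{1/2}.$$

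**Lemma 4.** *In either case of Theorem 2, let $\gamma'>\gamma$. There is $\alpha>0$ such that, for all large $L$, some $\nu$ of total variation at most one satisfies $\bar\nu\ge e^{-\gamma'L}$ and $\|\nu\|_{(\cdot)}\le e^{-\alpha L}\bar\nu$.*

*Proof.* Put $A=e^{\alpha L}$. Let $\mathcal H$ be the convex set of finitely supported sequences $h$ with $h_0=0$ and

- $|h_j|\le Aj$ in case (a);
- $\sum_{j\ge1}\rho_j^0h_j^2/j\le A^2$ in case (b).

For $h\in\mathcal H$, put $g=1-h$ and $\ell(h)=\sup_{s\ge L}e^{-\delta s}|F_g(s)|$. By (6), $|F_{g^\delta}|\le\ell(h)$ on $[L/(1-\delta),\infty)$. We claim that, for suitable $\delta$ and $\alpha$ and all large $L$,

$$\ell(h)\ge e^{-\gamma'L}\quad\text{for all }h\in\mathcal H. \tag{10}$$

In case (a), $|g_j^\delta|\le2A/\delta$. By (8) and Lemma 3 at level $L/(1-\delta)$,

$$1\le e^{\pi\tau L/(1-\delta)}\,(2A/\delta)\,\ell(h)^\theta .$$

As $\theta\to0$ we have $\pi\tau/\theta\to\pi^2/2$. Choosing $\theta$ small, and then $\delta$ and $\alpha$ small, gives (10).

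In case (b), inequality (9) gives, for $s\ge L$,

$$S_{g^\delta}(s)\le2+2A^2\max_j\,j(j+1)(j+2)(1-\delta)^{2j}\le C_\delta A^2 .$$

Take $\alpha=\delta/3$ and damp a second time. For $s\ge L'=L/(1-\delta)^2$, the resulting sequence has $S(s)\le C_\delta A^2e^{-\delta L}\le1$ and $|F(s)|\le\ell(h)$. Thus $\ell(h)\ge\mathcal E(L')\ge e^{-\gamma_*L'}$. This gives (10) for small $\delta$.

The functions $e^{-\delta s}F_{1-h}(s)$ form a convex subset of $C_0[L,\infty)$. By (10), it misses the open ball of radius $e^{-\gamma'L}$. The Hahn–Banach and Riesz theorems give a signed measure of total variation one against which each of these functions integrates to at least $e^{-\gamma'L}$.

Multiply that measure by $e^{-\delta s}$ to obtain $\nu$. Then $\bar\nu-\sum_jh_j\nu_j\ge e^{-\gamma'L}$ for all $h\in\mathcal H$. Optimizing over $h$ gives $\bar\nu-A\|\nu\|_{(\cdot)}\ge e^{-\gamma'L}$. ∎

The next two lemmas use Assumption 1. In them and in Appendix B.5, $C$ denotes the matrix $\operatorname{Cov}(D)$. It satisfies $\sigma_{\max}(C)\le\lambda$.

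**Lemma 5.** *For a twice continuously differentiable $\phi$ on $[\eta_2^2,1]$, let $\|\phi\|$ be the largest of the sup norms of $\phi,\phi',\phi''$. Let $\Omega[\phi]$ have entries $\Omega_{uv}\phi(p_{uv})$ where $p_{uv}>0$, and zero elsewhere. Then $\sigma_{\max}(\Omega[\phi])\le(\lambda^2+5\lambda)\|\phi\|$. Moreover, $d_u\le\lambda^2$.*

*Proof.* Each row satisfies $\sum_v\Omega_{uv}^2\le\lambda^2$. Since $\Omega_{uv}=-1$ when $p_{uv}=0$, this bounds $d_u$.

We have $|p_{uv}-p_up_v|\le|\Omega_{uv}|$. So each entry of $\Omega[\phi]$ differs from $\Omega_{uv}\phi(p_up_v)$ by at most $\|\phi\|\Omega_{uv}^2$, including the entries with $p_{uv}=0$. The difference is symmetric with absolute row sums at most $\lambda^2\|\phi\|$.

Next let $\Phi(s,t)=\phi(st)$. Then

$$\Phi(p_u,p_v)=\Phi(1,1)-\int_{p_u}^1\Phi_s(s,1)\,ds-\int_{p_v}^1\Phi_t(1,t)\,dt+\int_{p_u}^1\!\int_{p_v}^1\Phi_{st}\,dt\,ds .$$

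This writes the matrix $(\Omega_{uv}\phi(p_up_v))$ as a signed mixture, of total weight at most $5\|\phi\|$, of copies of $\Omega$ with some rows and columns set to zero. Each copy has norm at most $\lambda$. ∎

For a polynomial $P$ in three variables, let $\|P\|_1$ be the sum of its absolute coefficients. Define

$$\hat Q(P;a,b)=\frac1n\sum_{u,v}\hat C_{uv}P(\hat p_u,\hat p_v,\hat p_{uv})a_ub_v,$$

and let $Q(P;a,b)$ be the same expression without hats.

**Lemma 6.** *Let $a,b$ be fixed, with $\|a\|_2^2=O(n)$ and $\|b\|_4^4=O(n)$. If $P$ has degree at most $d$, where $1\le d\le\sqrt r$, then*

$$\mathrm E|\hat Q-Q|=O(d\,\|P\|_1\,r^{-1/4}).$$

*Proof.* It suffices to treat a monomial of degree $j\le d$. Expanding the frequencies writes $\hat Q$ as an average, over tuples in $\{1,\dots,r\}^j$, of terms

$$n^{-1}(a\circ I_1)'\hat C(b\circ I_2).$$

Here $I_1$ and $I_2$ are entrywise products of draws indexed by the tuple, so their entries are zero or one.

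Condition on the first $r$ draws. Each term is an average of $r$ independent copies of $n^{-1}\{U'(a\circ I_1)\}\{U'(b\circ I_2)\}$. The first factor in braces has $L^2$ norm $O(\sqrt n)$ by Assumption 1(i). The second has $L^4$ norm $O(\sqrt n)$ by Assumption 1(iii). By Hölder's inequality, each copy has bounded $L^{4/3}$ norm. The von Bahr–Esseen inequality shows that replacing $\hat C$ by $C$ costs $O(r^{-1/4})$ in mean absolute error.

After this replacement every term is bounded. Changing one draw affects at most a fraction $d/r$ of the terms. By the Efron–Stein inequality, their average has standard deviation $O(d/\sqrt r)$. Terms with distinct indices have mean $Q$, and the others make up at most a fraction $d^2/r$. ∎

## Appendix B: Proofs for the results in Section 4

### B.1. Proof of Theorem 1

Put $\zeta_u=p_uW(K_u)-1$. Then

$$n(\hat\mu^W-\hat\mu^{\rm IPW})=\sum_uz_u\zeta_uD_u/p_u .$$

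Given the draws, this has mean $z'\zeta$ and variance $(z\circ\zeta)'\Omega(z\circ\zeta)$. The expectation of that variance is at most $\lambda v_1\|z\|_2^2$. Also $(\mathrm Ez'\zeta)^2\le kn\,b_W^2\|z\|_2^2$.

It remains to bound $\operatorname{Var}(z'\zeta)$. Fix all draws except the $b$th, and let $K_u'$ be the count among them. Then $z'\zeta$ is a constant plus $\sum_ua_uD_u^{(b)}/p_u$, where

$$a_u=z_up_u^2\{W(K_u'+1)-W(K_u')\}.$$

Its conditional variance is at most $\lambda\|a\|_2^2$. The Efron–Stein inequality gives $\operatorname{Var}(z'\zeta)\le\lambda v_2\|z\|_2^2$. ∎

### B.2. Proof of Corollary 1

Write $(j)^{\overline l}=(j+1)\cdots(j+l)$. Shifting the summation index gives

$$\mathrm E\frac1{(K)^{\overline l}}\le\frac1{(B)^{\overline l}p^l},\qquad\mathrm E\frac1{(N_s)^{\overline l}}\le\frac1{s^l}. \tag{11}$$

It also gives $p\,\mathrm EW(K)=1-(1-p)^{B+1}$. For $j\ge0$,

$$\frac1{(j+1)^2}\le\frac1{(j)^{\overline2}}+\frac3{(j)^{\overline3}},\qquad\frac1{\{(j)^{\overline2}\}^2}\le\frac6{(j)^{\overline4}}. \tag{12}$$

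The first inequality yields $v_1\le3/(B\eta)+2e^{-B\eta}\le4/(B\eta)$. The second yields $v_2\le6/B$, which is at most $3/(B\eta)$ because $\eta\le1/2$. ∎

### B.3. Proof of Proposition 1

Damp the sequence of Lemma 2. By (6), it is feasible at level $L/(1-\delta)$ for large $L$. Hence $\gamma_*\ge(1-\delta)\pi^2/2$ for every $\delta>0$.

Conversely, let $g$ be feasible at level $L$. By (8) and the Cauchy–Schwarz inequality, $F_g$ is entire and $|F_g(w)|\le e^{|w|-\operatorname{Re}w}$ for $|w|\ge L$. Apply Lemma 3 with $A=1$ and $\tau=2/\pi$. It gives $\sup_{s\ge L}|F_g(s)|\ge e^{-2L/\theta}$, where $2/\theta=\pi/\arctan(2/\pi)$. ∎

### B.4. Proof of Theorem 2

**Part (i).** Choose $\delta$ with $(1-\delta)^3(1+\epsilon)>1$, and define $B'$ and $L$ as in Algorithm 1. For large $n$ there is a sequence $g^0$ with $g_0^0=1$ such that, on $[L,\infty)$,

$$|F_{g^0}|\le e^{-(1-\delta)\gamma L}=o(M^{-1/2}),\qquad S_{g^0}\le CL^{2/3}.$$

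This follows from Lemma 2 in case (a) and from Lemma 1 in case (b). Let $g$ be the damped version of $g^0$, and build $w$ and $W$ by steps 3 and 4. In case (a), $|W|=O((\log M)^{4/3}/\eta)$, so the estimator has bounded influence.

Fix $p\ge\eta$ and put $s=B'p\ge L/(1-\delta)$. By (6), uniformly in $p$,

$$F_g(s)=o(M^{-1/2}),\qquad s^2S_g(s)\le CL^{2/3}s^2e^{-\delta s}\to0. \tag{13}$$

Let $N$ be Poisson with mean $B'$. If $N\le B$, select $N$ of the $B$ draws at random, and let $K^*$ count those that contain a given slot of probability $p$. If $N>B$, let $K^*\sim\mathrm{Bin}(N,p)$. Then $K^*$ is Poisson with mean $s$, and

$$W(K)=\mathrm E[w(K^*)1\{N\le B\}\mid\text{draws}].$$

Chernoff's bound gives $\mathrm P(N>B)\le e^{-B\delta^2/2}$. This is at most $M^{-2}$ if $\eta_0$ is small.

Shifting the index, and using $g_0=1$, gives

$$p\,\mathrm Ew(K^*)=1-F_g(s),\qquad\mathrm E\frac{g_{K^*+l}^2}{(K^*+l)^2}\le\frac{S_g(s)}{s^l}\quad(l=1,2). \tag{14}$$

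By (11), (12) and (14),

$$\mathrm E\{pw(K^*)-1\}^2\le8/s+2sS_g(s)\to0 .$$

Jensen's inequality now gives $v_1\to0$. The Cauchy–Schwarz inequality gives

$$b_W\le\sup_p|F_g(s)|+O\big(\mathrm P(N>B)^{1/2}\big)=o(M^{-1/2}).$$

For $v_2$, note that a given draw is selected with probability $N/B$, and that $N\varphi_N(B')=B'\varphi_{N-1}(B')$. Jensen's inequality therefore gives

$$B\,\mathrm E\{W(K'+1)-W(K')\}^2\le B'\,\mathrm E\{w(N_s+1)-w(N_s)\}^2 .$$

The increments of $w$ are

$$w(j+1)-w(j)=B'\Big\{-\frac1{(j+1)(j+2)}+\frac{g_{j+1}}{j+1}-\frac{g_{j+2}}{j+2}\Big\}.$$

By (11)–(14), $v_2\le18/B'+6\sup_ps^2S_g(s)\to0$. Theorem 1 completes the proof of part (i).

**Part (ii).** An estimator can ignore draws, so we may take $B=\lfloor(1-\epsilon)\log M/(2\gamma\eta)\rfloor$. Relabel the arms so that $c_1\ne0$.

*Step 1: constants.* Put

$$L=-(B+1)\log\Big(1-\frac\eta{1-k\eta}\Big)=\{1+O(\eta)\}(B+1)\eta .$$

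Choose $\gamma'>\gamma$ close to $\gamma$, and $\eta_0$ small, so that for large $n$

$$L\ge\tfrac{1-\epsilon}{12}\log M,\qquad\gamma'L\le\big(\tfrac12-\tfrac\epsilon4\big)\log M .$$

Take $\alpha$ and $\nu$ from Lemma 4. Choose $\kappa>0$ with $2\kappa<\min\{\epsilon/4,\ \alpha(1-\epsilon)/12\}$, and put $\Delta=M^{-1/2+2\kappa}$.

Rescale $\nu$ so that $\bar\nu=\Delta$. For large $n$, its total variation is then at most $1/2$, and $\|\nu\|_{(\cdot)}\le e^{-\alpha L}\Delta$. Add a multiple of $\rho^0$ to $|\nu|$ to obtain a probability measure $\rho$. Then $\rho\ge|\nu|$ and $\rho\ge\rho^0/2$.

*Step 2: two priors.* Form $G=\lfloor n/n_0\rfloor$ clusters of size $n_0=\lfloor\lambda\eta\rfloor$. For large $n$ we have $M\le G\le2M/\eta$, and $Gn_0/n\to1$.

Independently for each cluster, draw $s\sim\rho$. Then draw a sign $Y\in\{-1,1\}$ with conditional mean $\pm(d\nu/d\rho)(s)$. The choice of $\pm$ defines the two priors. All units in the cluster have outcome $Y$ in arm 1 and zero in the other arms.

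Clusters are assigned independently. A cluster goes to arm 1 with probability

$$(1-k\eta)(1-e^{-s/(B+1)})\in[\eta,\,1-k\eta],$$

and otherwise to a uniformly chosen other arm. Leftover units have zero outcomes and form one more cluster, which is assigned uniformly.

Every $p_u$ is at least $\eta$. The matrix $\Omega$ is block diagonal, with blocks of norm at most $n_0/\eta\le\lambda$. So every design drawn in this way lies in $\mathcal P_n(\eta,\lambda)$. Since $G^{-1/2}=o(\Delta)$, Chebyshev's inequality gives

$$\mu=\pm c_1\Delta+o_p(\Delta). \tag{15}$$

*Step 3: the data.* The assignments of one cluster can be generated as follows. Throw a Poisson($s$) number $J$ of balls uniformly into $B+1$ boxes, one for the experiment and one for each draw. An occupied box yields arm 1 with probability $1-k\eta$. In all other cases the box yields a uniformly chosen other arm.

Let $O$ indicate that the cluster receives arm 1 in the experiment. Then

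$$q_j:=\mathrm P(O=1\mid J=j)\le j/(B+1).$$

Given $(J,O)$, the assignments are independent of $(s,Y)$. The data are therefore generated from $(J,O,OY)$ by the same random mechanism under both priors. The law of $(J,O)$ is the same under both, and

$$\mathrm P_\pm(J=j,\ O=1,\ Y=y)=q_j(\rho_j\pm y\nu_j)/2. \tag{16}$$

*Step 4: coupling.* In case (a), use the same $(J,O)$ and the same assignments under both priors. By (16), the observed signs of a cluster can be coupled so that they differ with probability

$$\sum_jq_j|\nu_j|\le\|\nu\|_{(a)}/(B+1).$$

Bounded influence gives

$$\mathrm E|T_+-T_-|\le\frac{Gn_0\Gamma_n}{n\eta}\cdot\frac{e^{-\alpha L}\Delta}{B+1}=o(\Delta).$$

In case (b), the squared Hellinger distance for one cluster is at most

$$\sum\frac{(\mathrm P_+-\mathrm P_-)^2}{\mathrm P_++\mathrm P_-}=2\sum_j\frac{q_j\nu_j^2}{\rho_j}\le\frac{4\|\nu\|_{(b)}^2}{B+1}.$$

The sum over clusters is $O(M^{4\kappa}e^{-2\alpha L})=o(1)$. So the two data sets can be coupled to agree with probability tending to one.

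In both cases $T_+-T_-=o_p(\Delta)$. By (15), with probability tending to one, at least one of the two errors exceeds $|c_1|\Delta/2\ge M^{-1/2+\kappa}$. Under one of the priors this event has probability at least $1/2-o(1)$. The same then holds for some fixed design and outcome vector. ∎

### B.5. Proof of Theorem 3

Condition on the experiment. Almost surely, $x_ux_v=0$ whenever $p_{uv}=0$.

**Part (i).** Define

$$P_1(s,t,q)=f_m(s)f_m(t)f_m(q),\qquad P_2(s,t,q)=f_m(s)^2f_m(t)e_m(q).$$

Then $\hat V^{\rm sim}(x)=\hat Q(P_1;x,x)-\hat Q(P_2;x\circ x,\mathbf 1)$.

Both polynomials have degree at most $4m$ and satisfy $\|P\|_1\le16^m\le16r^{0.14}$. By Lemma 6, we may replace $\hat Q$ by $Q$ at a cost of $o_p(1)$.

Put $\theta_u=1-e_m(p_u)$, which tends to one uniformly in $u$. Since $C_{uv}=p_up_v\Omega_{uv}$,

$$Q(P_1;x,x)=n^{-1}(\theta\circ x)'\big\{\Omega[1/t]-\Omega[e_m(t)/t]\big\}(\theta\circ x).$$

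On $[\eta_2^2,1]$, the functions $e_m(t)$ and $e_m(t)/t$ tend to zero together with their first two derivatives. By Lemma 5, $Q(P_1;x,x)$ equals the first term of (3) plus $o(1)$.

Let $A_{uv}=1\{p_{uv}=0\}$. Its norm is at most $\max_ud_u\le\lambda^2$. With $a_u=\theta_u^2x_u^2/p_u$,

$$Q(P_2;x\circ x,\mathbf 1)=n^{-1}a'\{-A+\Omega[e_m]\}\theta=-\frac1n\sum_u\frac{d_ux_u^2}{p_u}+o(1).$$

This proves the claim for $\hat V^{\rm sim}$. For (5), apply Lemma 6 to $f_m(s)f_m(t)$ and $f_m(s)f_m(t)^2$, and use $\theta_u\to1$.

**Part (ii).** Write $\hat V^{\rm sim}=n^{-1}\sum\hat C_{uv}\hat H_{uv}$ and $\hat V=n^{-1}\sum C_{uv}H_{uv}$, where

$$\hat H_{uv}=\hat w_u\hat w_v\{f_r(\hat p_{uv})x_ux_v-e_r(\hat p_{uv})\hat w_ux_u^2\},$$

$$H_{uv}=\begin{cases}x_ux_v/(p_up_vp_{uv}),&p_{uv}>0,\\[2pt]-x_u^2/(p_u^2p_v),&p_{uv}=0.\end{cases}$$

A frequency $\hat p$ with mean $p\ge\eta_2$ falls below $\eta_2/2$ with probability at most $e^{-r\eta_2^2/2}$. Also $0\le f_r\le r$. Hence $f_r(\hat p)-1/p$ and $e_r(\hat p)$ are $O(r^{-1/2})$ in every $L^q$ with $q<\infty$. If $p_{uv}=0$, then $e_r(\hat p_{uv})=1$.

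It follows that $\hat H_{uv}-H_{uv}$ has $L^2$ norm $O(r^{-1/2})(x_u^2+x_v^2)$. The matrix $C$ has boundedly many nonzero entries in each row, so

$$n^{-1}\sum C_{uv}(\hat H_{uv}-H_{uv})=O_p(r^{-1/2}).$$

The vector $U$ is centered and has the same dependency graph as $D$. Therefore $\operatorname{Cov}(U_uU_v,U_{u'}U_{v'})$ vanishes unless both $u'$ and $v'$ lie within distance two of $\{u,v\}$. The covariance matrix of the products $U_uU_v$ thus has bounded absolute row sums.

Given the first $r$ draws, $n^{-1}\sum(\hat C_{uv}-C_{uv})\hat H_{uv}$ has mean zero and variance $O(\sum\hat H_{uv}^2/(rn^2))$. Since $\mathrm E\sum\hat H_{uv}^2=O(n\|x\|_4^4)=O(n^2)$, this term is also $O_p(r^{-1/2})$.

For (5), repeat the argument with $\hat H_{uv}=\hat w_u\hat w_va_ub_v$ and with $\hat H_{uv}=\hat w_u\hat w_v^2a_ub_v$. ∎

### B.6. Proof of Theorem 4 and Remark 3

Fix $h\ge0$ and $v\in\{-1,1\}^n$. Draw a fair sign $\sigma$. Given $\sigma$, let the signs $D_{1i}-D_{2i}$ be independent with means $\sigma v_i\sqrt{h/n}$. Then $p_u=1/2$ and

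$$\Omega=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes\Big\{\Big(1-\frac hn\Big)I+\frac hnvv'\Big\},$$

where $\otimes$ is the Kronecker product. So $\sigma_{\max}(\Omega)\to2(1+h)$.

Nonzero joint probabilities are at least $(1-h/n)/4$. Given $\sigma$, the variable $a'(D-p)$ is a sum of independent bounded terms with mean $O(\|a\|_2)$. Its fourth moment is therefore $O(\|a\|_2^4)=O(n\|a\|_4^4)$. Hence Assumption 1 holds for large $n$.

Let $\ell_v$ be the likelihood ratio of one assignment relative to the design with $h=0$. Then

$$\mathrm E_0\,\ell_v\ell_{\tilde v}=\frac12\sum_{\sigma=\pm1}\prod_i\Big(1+\frac{\sigma hv_i\tilde v_i}n\Big)\le\cosh(h\,v'\tilde v/n). \tag{17}$$

For part (i), take $v=\mathbf 1$, and let $z$ equal one on arm 1 and zero on arm 2. If $n_1$ units receive arm 1, then

$$\hat V=\frac{4n_1}n+\frac{4h\,n_1(n_1-1)}{n^2(1+h/n)}\ \to_p\ 2+h .$$

By (17), the likelihood ratio of all $B+1$ assignments has second moment at most $(\cosh h)^{B+1}$, which is bounded. An estimator that converges to 2 when $h=0$ therefore also converges to 2 when $h=1$. This proves part (i).

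For part (ii), draw $v$ uniformly. By (17), the mixture likelihood ratio has second moment at most

$$\mathrm E\exp\Big\{\frac{(B+1)h^2(v'\tilde v)^2}{2n^2}\Big\}\le\Big\{1-\frac{(B+1)h^2}n\Big\}^{-1/2}\to1 .$$

So the total variation distance between the mixture and the design with $h=0$ tends to zero. Take $h=R^2$. For large $n$, no number is within a factor $R$ of both values of $\sigma_{\max}(\Omega)$. For each $n$, some design in the family thus has success probability at most $1/2+o(1)$.

For Remark 3, assign all units to one uniformly chosen arm with probability $1/n$, and otherwise assign them by independent fair coins. This design has the same $p_{uv}$ as the design with $h=1$ and $v=\mathbf 1$. It therefore satisfies Assumption 1(i) and (ii), and $\hat V\to_p3$ for the outcomes in part (i). With $B=o(n)$, its data can be coupled to agree, with probability tending to one, with data from the design with $h=0$, for which $\hat V\to_p2$. ∎

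## Appendix C: Proof for the result in Section 5

Let $\tilde\beta$ be the simulated coefficient. Assumption 1 and the moment and eigenvalue conditions give $\hat\beta=O_p(1)$. Applying (5) to the columns of $X$ and to $D\circ z$ gives $\tilde\beta-\hat\beta=o_p(1)$.

The exact and simulated point estimators are affine functions of the coefficient. The slope of the exact one is $n^{-1}\sum_u(1-D_u/p_u)X_u=O_p(n^{-1/2})$. Apply Theorem 2(i), or Theorem 1 with Corollary 1, to $z$ and to each column of $X$. This shows that the two intercepts and the two slopes differ by $o_p(n^{-1/2})$. The point estimators therefore differ by $o_p(n^{-1/2})$.

Evaluated at $D\circ(z-X\beta)$, both (3) and (4) are quadratic polynomials in $\beta$. The coefficients of the first are bounded, by Lemma 5. A quadratic polynomial is determined by its values at finitely many fixed points, so Theorem 3 shows that the coefficients of the two differ by $o_p(1)$.

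Hence the two variance estimates differ by $o_p(1)$. The map $t\mapsto\sqrt{t_+}$ is uniformly continuous, which gives the claim for the standard errors. ∎
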